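# Sampling Noise Amplifies Inexactness in Stochastic Bilevel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bilevel learning, stochastic hypergradients are computed only up to an error $\epsilon$, so inexact stochastic gradient descent can guarantee a small squared gradient norm only down to an error floor. With bounded variance and decreasing step sizes, this floor is $\epsilon^2$. In this work, we determine the worst-case floor as $\epsilon\to0$ when the sample losses are only $L$-smooth and bounded below. For step sizes $\alpha_0/\sqrt k$ and independent mini-batches of size $S$, the answer depends on $\beta=\alpha_0^2L^2/S$. The floor is $\epsilon^2$ for $\beta\le1/2$, asymptotic to $\epsilon^2/(4\beta(1-\beta))$ for $1/2<\beta<1$, and of order $\epsilon$ for $\beta=1$. The amplification persists when the average loss is convex, where the sharp factor is $(2\beta+1)^2/(8\beta)$ for all $\beta>1/2$. Both factors come from one formula for weakly convex objectives. Our convex examples are fixed finite problems, while the nonconvex ones grow with the number of iterations.

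## 1 Introduction

Bilevel learning is a standard way to fit regularizers and other components of variational imaging models to data [2, 8]. Given $m$ training samples, it takes the form

$$\min_{\theta\in\mathbb R^d}\ f(\theta):=\frac1m\sum_{i=1}^m f_i(\theta),\qquad f_i(\theta):=g_i(\hat x_i(\theta)),\tag{1a}$$

$$\text{s.t.}\quad \hat x_i(\theta):=\arg\min_x h_i(x,\theta),\qquad i=1,\dots,m.\tag{1b}$$

Here each lower-level objective $h_i$ is strongly convex in $x$, and a typical upper-level loss is $g_i(x)=\|x-x_i^*\|^2$. Since (1b) is solved numerically, the hypergradients $\nabla f_i$ carry an error. Its size can be certified a posteriori [6], but its direction is unknown.

Salehi, Mukherjee, Roberts and Ehrhardt [10] studied inexact stochastic gradient descent (ISGD) for (1). Building on [4, 7], they assume that each $f_i$ is smooth and bounded below, which allows the variance to grow with the loss. For a constant step size, they bound the smallest expected squared gradient norm by a horizon-dependent term, a step size term and an inexactness term. Their experiments also use the step sizes $\alpha_0/\sqrt k$, and they leave decreasing step sizes to future work. Their later paper [11] treats square-summable step sizes, including $\alpha_0k^{-q}$ with $1/2<q<1$. Its best rates for these schedules arise as $q\downarrow1/2$, and the endpoint is not covered.

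The picture is simpler under a variance bound. There, SGD with exact stochastic gradients and step sizes $\alpha_0/\sqrt k$ converges for every $\alpha_0$ [14]. The usual descent argument for biased SGD [1] shows that decreasing steps remove the noise and leave a floor of $\epsilon^2$. Oracle lower bounds for reaching a neighborhood of this order are given in [12].

However, noise and bias interact when the variance is unbounded. A bias can raise the loss at a rate proportional to $\epsilon^2\sum_{j<k}\alpha_j\asymp\epsilon^2\sqrt k$, and the variance can grow with it. The product of step size and variance then stays of order $\epsilon^2$, so the noise never disappears.

**Contributions:** We compute the effect of this interaction on the worst-case floor of ISGD, for small $\epsilon$ and uniform independent sampling. For step sizes $\alpha_0/\sqrt k$, amplification starts exactly at $\alpha_0=\sqrt{S/2}/L$, and we find its sharp factor for every level of weak convexity (Theorem 1). For convex $f$ we also treat $\alpha_0k^{-q}$, $0<q\le1$. If $q<1/2$, even the order of the floor changes, to $\epsilon^{2q/(1-q)}$ (Theorem 2). The lower bounds concern the worst errors that the tolerance permits, rather than those of a particular solver.

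The proofs use several earlier ideas. The Moreau envelope was used as a Lyapunov function for stochastic methods in [3], and the weighting of iterates follows [7]. That a bias can drive SGD up a linear slope was observed in [1, Example 8]. Drori and Shamir [5] combined a drifting coordinate with small steps in the objective that turn noise into function value. Our interpolation lemma is a known type of result [5, 9, 13].

## 2 The Algorithm

We consider ISGD [10] with uniform sampling with replacement and a varying step size.

> **Algorithm 1** Inexact Stochastic Gradient Descent (ISGD)
>
> **Input:** $\theta^1\in\mathbb R^d$, batch size $S$, step sizes $\alpha_k>0$, accuracy $\epsilon\ge0$.
>
> **For** $k=1,2,\dots$
> 1. Draw a batch $B_k$ of $S$ independent uniform indices, independently of the past.
> 2. Compute $z_k=\nabla f_{B_k}(\theta^k)+e_k$, where $f_{B_k}=\frac1S\sum_{i\in B_k}f_i$ and $e_k$ is the hypergradient error.
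> 3. Set $\theta^{k+1}=\theta^k-\alpha_kz_k$.

### 2.1 Convergence Analysis

Fix $L,F_0>0$ and $\rho\in[0,1]$.

**Assumption 1.** Each $f_i$ has an $L$-Lipschitz gradient and is bounded below, with $\frac1m\sum_i(f_i(\theta^1)-\inf f_i)\le F_0$. Moreover, $f+\frac{\rho L}2\|\cdot\|^2$ is convex.

For $\rho=1$ the last condition holds automatically, which is the setting of [10]. For $\rho=0$ it says that $f$ is convex, although the $f_i$ need not be.

**Assumption 2.** The error $e_k$ may depend on the past and on $B_k$, and $\mathbb E\|e_k\|^2\le\epsilon^2$ for all $k$.

**Notation.** The worst-case *error floor* is

$$\mathcal E(\epsilon):=\lim_{T\to\infty}\ \sup\ \min_{1\le k\le T}\mathbb E\|\nabla f(\theta^k)\|^2 .$$

The supremum is over all $m$, $d$, problems, initial points and errors satisfying Assumptions 1 and 2. It is nonincreasing in $T$, so the limit exists. In particular, $\inf_k\mathbb E\|\nabla f(\theta^k)\|^2\le\mathcal E(\epsilon)$ on every single problem. For $M\ge1$ we write

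$$\mu(M):=1-\rho(M-1),\qquad \Gamma(M):=\frac{(M+\mu(M))^2}{4M\mu(M)}\quad\text{if }\mu(M)>0 .$$

Asymptotic statements refer to $\epsilon\to0$ with $L,F_0,\rho,S$ and the step sizes fixed.

**Theorem 1. Error floor:** *Let $\alpha_k=\alpha_0/\sqrt k$, $\beta=\alpha_0^2L^2/S$ and $M_*=\max\{1,2\beta\}$.*

1. *If $\mu(M_*)>0$, then $\mathcal E(\epsilon)\le\Gamma(M_*)\epsilon^2$ for all $\epsilon$, and $\mathcal E(\epsilon)/\epsilon^2\to\Gamma(M_*)$.*
2. *If $\mu(M_*)=0$, then $\mathcal E(\epsilon)=\Theta(\epsilon)$.*
3. *If $\mu(M_*)<0$, then $\mathcal E(\epsilon)\ge\mathcal E(0)>0$.*

The last case does not involve inexactness and is included to complete the range of $\beta$. Setting $\rho=1$ gives the following.

**Corollary 1.** *For $\alpha_k=\alpha_0/\sqrt k$ and no convexity assumption,*

$$\mathcal E(\epsilon)=\begin{cases}(1+o(1))\,\epsilon^2,&\beta\le1/2,\\[2pt] (1+o(1))\,\dfrac{\epsilon^2}{4\beta(1-\beta)},&1/2<\beta<1,\\[6pt] \Theta(\epsilon),&\beta=1,\\ \Theta(1),&\beta>1.\end{cases}$$

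**Theorem 2. Convex objectives:** *Let $\rho=0$, $\alpha_k=\alpha_0k^{-q}$ with $0<q\le1$, and $\beta=\alpha_0^2L^2/S$. Then*

$$\mathcal E(\epsilon)=\begin{cases}(1+o(1))\,\epsilon^2,&q>1/2,\ \text{ or }\ q=1/2\text{ and }\beta\le1/2,\\[2pt] (1+o(1))\,\dfrac{(2\beta+1)^2}{8\beta}\,\epsilon^2,&q=1/2\text{ and }\beta>1/2,\\[6pt] \Theta\big(\epsilon^{2q/(1-q)}\big),&q<1/2.\end{cases}$$

*The same holds for $\sup\inf_{k\ge1}\mathbb E\|\nabla f(\theta^k)\|^2$, where one finite problem must serve for all iterations.*

We prove the upper bounds here and the lower bounds in Section 3. Replacing $f_i(\theta)$ by $(f_i(\sqrt{F_0/L}\,\theta)-\inf f_i)/F_0$ multiplies the step sizes by $L$, divides $\epsilon^2$ and $\mathcal E$ by $LF_0$, and preserves $\beta$. From now on, therefore, $L=F_0=1$, $f_i\ge0$ and $f(\theta^1)\le1$.

A nonnegative $1$-smooth function satisfies $\|\nabla f_i\|^2\le2f_i$. Hence, for a random batch $B$,

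$$\mathbb E\|\nabla f_B(\theta)\|^2\le\min\Big\{2f(\theta),\ \|\nabla f(\theta)\|^2+\tfrac2Sf(\theta)\Big\}.\tag{2}$$

Smoothness also gives $\sqrt{f(\theta-\alpha z)}\le\sqrt{f(\theta)}+\alpha\|z\|/\sqrt2$. By (2) and Minkowski's inequality,

$$\big(\mathbb Ef(\theta^{k+1})\big)^{1/2}\le(1+\alpha_k)\big(\mathbb Ef(\theta^k)\big)^{1/2}+\alpha_k\epsilon .\tag{3}$$

So for fixed $K$ we have $\mathbb Ef(\theta^K)\le C(1+\epsilon)^2$, uniformly over all problems.

The strategy is to measure progress with a Moreau envelope of $f$. This divides the effect of the noise by $M$, at the price of multiplying the effect of the bias by $\Gamma(M)$.

**Lemma 1.** *Let $M\ge1$, $\lambda=M-1$ and $\mu=\mu(M)>0$. Let $p$ attain*

$$\varphi(\theta):=\min_p\Big\{f(p)+\frac{\|\theta-p\|^2}{2\lambda}\Big\},$$

*with $p=\theta$ and $\varphi=f$ if $\lambda=0$. Put $a=\nabla f(p)$ and $G=\nabla f(\theta)$. Then, for all $w\in\mathbb R^d$,*

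$$\varphi(\theta+w)\le\varphi(\theta)+\langle a,w\rangle+\frac{\|w\|^2}{2M},\tag{4}$$

$$0\le\varphi(\theta)\le f(\theta)\le\varphi(\theta)+\lambda\langle a,G\rangle,\tag{5}$$

$$(M+\mu)\langle a,G\rangle\ge\|G\|^2+M\mu\|a\|^2.\tag{6}$$

*Proof.* The case $\lambda=0$ is immediate. Otherwise $p$ is unique because $\rho\lambda<1$. It satisfies $\theta-p=\lambda a$, so $\varphi(\theta)=f(p)+\frac\lambda2\|a\|^2$. Using $p+w/M$ as a candidate at $\theta+w$ gives

$$\varphi(\theta+w)\le f(p)+\frac{\langle a,w\rangle}M+\frac{\|w\|^2}{2M^2}+\frac\lambda2\Big\|a+\frac wM\Big\|^2,$$

which is (4).

The first two inequalities in (5) follow from the definition. For the third, weak convexity gives $f(p)\ge f(\theta)-\lambda\langle a,G\rangle-\frac{\rho\lambda^2}2\|a\|^2$, and we add $\frac\lambda2\|a\|^2$ to both sides.

Finally, $f+\frac\rho2\|\cdot\|^2$ is convex and $(1+\rho)$-smooth. Cocoercivity of its gradient at $\theta$ and $p$ reads $\langle G-\mu a,\,Ma-G\rangle\ge0$, which is (6). ∎

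**Proposition 1.** *Let $M\ge1$, $\mu=\mu(M)>0$ and $\Gamma=\Gamma(M)$. Suppose $\alpha_k\le1/8$ for $k\ge K$, and define*

$$\gamma_k=\frac{\alpha_k^2(1+\sqrt{\alpha_k})}{SM},\qquad \pi_k=\prod_{j=K}^k(1+\gamma_j)^{-1}.$$

*Then, with all sums over $K\le k\le T$,*

$$\min_{k\le T}\mathbb E\|\nabla f(\theta^k)\|^2\le\frac{2M\,\mathbb Ef(\theta^K)+\epsilon^2\sum\pi_k\alpha_k\big(\frac{\Gamma}{1-4\alpha_k}+2\sqrt{\alpha_k}\big)}{\sum\pi_k\alpha_k(1-4\alpha_k)}\le\frac{4M\,\mathbb Ef(\theta^K)}{\sum\pi_k\alpha_k}+6\Gamma\epsilon^2.\tag{7}$$

*Proof.* Fix $k\ge K$, write $\alpha=\alpha_k$, and take $a$ and $G$ at $\theta^k$. By (6), $\|G\|^2\le2M\langle a,G\rangle$. Together with (2) and (5), this gives

$$\mathbb E\|\nabla f_{B_k}(\theta^k)\|^2\le\tfrac2S\,\mathbb E\varphi(\theta^k)+4M\,\mathbb E\langle a,G\rangle .$$

By Young's inequality, $\|z_k\|^2\le(1+\sqrt\alpha)\|\nabla f_{B_k}(\theta^k)\|^2+(1+1/\sqrt\alpha)\|e_k\|^2$. Applying (4) with $w=-\alpha z_k$ yields

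$$\mathbb E\varphi(\theta^{k+1})\le(1+\gamma_k)\mathbb E\varphi(\theta^k)+\alpha\,\mathbb E\big[\|a\|\|e_k\|-(1-4\alpha)\langle a,G\rangle\big]+\frac{\alpha^{3/2}\epsilon^2}M .$$

We insert (6) and maximize the bracket over $\|a\|$. Since $M+\mu\le2M$, we obtain

$$\mathbb E\varphi(\theta^{k+1})\le(1+\gamma_k)\mathbb E\varphi(\theta^k)-\frac\alpha{M+\mu}\Big[(1-4\alpha)\mathbb E\|G\|^2-\Big(\frac\Gamma{1-4\alpha}+2\sqrt\alpha\Big)\epsilon^2\Big].$$

Multiplying by $\pi_k$, summing, and using $0\le\varphi\le f$ proves the first inequality. The second follows from $\alpha_k\le1/8$ and $\Gamma\ge1$. ∎

**Proof of the upper bounds in Theorems 1 and 2.** Fix $K$ with $\alpha_K\le1/8$, and bound $\mathbb Ef(\theta^K)$ by (3).

Let $q=1/2$. We have $\sum_{j\le k}\alpha_j^2/S\le\beta(1+\log k)$ and $\sum_j\alpha_j^{5/2}<\infty$. Hence $\pi_k\ge c\,k^{-\beta/M}$, with $c>0$ independent of $M\ge1$.

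If $\mu(M_*)>0$, take $M=M_*$. Then $\beta/M\le1/2$, so $\sum\pi_k\alpha_k=\infty$. As $\alpha_k\to0$, the middle expression in (7) tends to $\Gamma(M_*)\epsilon^2$.

If $\mu(M_*)=0$, then $2\beta=1+1/\rho\ge2$. For $0<\epsilon\le1/2$, take $M=2\beta-\epsilon$. Then $\mu=\rho\epsilon$ and $\Gamma=O(1/\epsilon)$, while

$$\sum_{k\ge K}\pi_k\alpha_k\ge c\,\alpha_0\sum_{k\ge K}k^{-1-\epsilon/2}=\Omega(1/\epsilon).$$

Thus (7) gives $\mathcal E(\epsilon)=O(\epsilon)$. In every case we also have $\mathcal E(\epsilon)\le2$, because $\|\nabla f(\theta^1)\|^2\le2$.

If $q>1/2$, take $M=1$. Then $\pi_k$ is bounded away from zero, and (7) gives $\mathcal E(\epsilon)\le\epsilon^2$.

If $q<1/2$ and $\rho=0$, take $T=\lceil\epsilon^{-2/(1-q)}\rceil$ and $M=T^{1-2q}$. Then $\Gamma\le M$ and $\sum_{k\le T}\gamma_k=O(1)$, so $\sum\pi_k\alpha_k=\Omega(T^{1-q})$. Now (7) gives $\mathcal E(\epsilon)=O(T^{-q}+T^{1-2q}\epsilon^2)=O(\epsilon^{2q/(1-q)})$. ∎

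*Remark 1.* The choice $M=1$ is the usual descent argument on $f$. For $\alpha_k=\alpha_0/\sqrt k$, its initial term vanishes as $T\to\infty$ only when $\beta\le1/2$.

## 3 Worst-Case Examples

In all our examples, $e_k=e(\theta^k)$ for a deterministic map with $\|e(\theta)\|\le\epsilon$ everywhere. The error thus depends on neither the history nor the batch. We specify the $f_i$ directly, which loses nothing by the following remark.

*Remark 2.* Given nonnegative smooth $f_i$ and an error map $e$, let $\psi(\theta)=(\cos\theta_j,\sin\theta_j)_{j\le d}$ and

$$\hat x_i(\theta)=\big(\psi(\theta),\sqrt{f_i(\theta)+1}\big),\qquad h_i(x,\theta)=\tfrac12\|x-\hat x_i(\theta)\|^2,\qquad g_i(x)=\|x\|^2 .$$

Then $g_i(\hat x_i)=f_i+d+1$, and the constant affects neither Assumption 1 nor the iterates. Implicit differentiation at an approximate solution $\tilde x_i$ returns $2\,\partial\hat x_i(\theta)^T\tilde x_i$. For $\tilde x_i=\hat x_i+(\frac12\partial\psi\,e,0)$ this equals $\nabla f_i+e$, since $\partial\psi^T\partial\psi=I$. Moreover, $\|\nabla_xh_i(\tilde x_i,\theta)\|\le\epsilon/2$. So every example is an instance of (1) with squared loss, whose lower-level solutions pass the a posteriori test of [10].

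The simplest example is $m=1$, $f(\theta)=\theta^2/2$, $\theta^1=\epsilon$ and $e=-\epsilon$. Its iterates never move, so

$$\mathcal E(\epsilon)\ge\epsilon^2\qquad\text{for }\epsilon\le\sqrt2.\tag{8}$$

### 3.1 Amplification for a Convex Objective

The objective here is a linear slope plus a quadratic well. One part of the error pushes the iterates up the slope, which increases the noise in the well. The other part weakens the restoring force of the well.

**Proposition 2.** *Let $\alpha_k=\alpha_0k^{-q}$ with $0<q\le1/2$, and put $\tau_k=\sum_{j<k}\alpha_j$. Fix $\eta\in(0,1)$, $\delta\in(0,1]$ and $n=\lceil8/\eta\rceil$. Let $c,r>0$ be sufficiently small, with*

$$\delta r^2\le(1-\eta)\inf_k\frac{\alpha_kZ_k}S,\qquad Z_k:=1+\delta c^2\tau_k.\tag{9}$$

*There are $2n$ nonnegative $(1+\eta)$-smooth functions on $\mathbb R^{n+1}$ with convex average $f$, a point with $f(\theta^1)\le1+\eta$, and an error map with*

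$$\|e(\theta)\|^2=(1+\delta)^2c^2+(1-\delta)^2r^2,$$

*such that $\mathbb E\|\nabla f(\theta^k)\|^2\ge(1-\eta)c^2+r^2$ for all $k\ge1$.*

*Proof. The problem.* Write $\theta=(s,y)\in\mathbb R\times\mathbb R^n$, and define

$$U(s)=\begin{cases}1+cs,&s\ge0,\\ \frac12+\frac12\max\{1+cs,0\}^2,&s<0,\end{cases}\qquad b(s)=\sqrt{2U(s)}.$$

Then $U$ is convex, $0\le U'\le c$, $U''\le c^2$ almost everywhere, $b\ge1$ and $0\le b'\le c/b$.

Let $\chi$ be smooth, odd and compactly supported, with $|\chi(t)|\le|t|$, $|\chi''|\le\eta/2$, and $\chi(t)=t$ for $|t|\le R$. Rescaling one fixed function gives such a $\chi$ for every large $R$. We fix $R$ below, independently of $c$ and $r$. For each of the $2n$ signed coordinate vectors $\xi$, set

$$f_\xi(s,y)=U(s)+\tfrac12\|y\|^2+b(s)^2\chi\big(\langle\xi,y\rangle/b(s)\big).$$

We have $f_\xi\ge\frac12(b-\|y\|)^2\ge0$, and the average $f=U(s)+\frac12\|y\|^2$ is convex.

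With $t=\langle\xi,y\rangle/b$, the last term of $f_\xi$ has gradient $\big(U'(2\chi-t\chi'),\,b\chi'\xi\big)$. Its second derivative in $y$ has norm at most $\eta/2$, and its other second derivatives are uniformly $O(c)$. Hence $f_\xi$ is $(1+\eta)$-smooth for small $c$.

Start from $s_1=0$ and $\|y_1\|=r$, and take

$$e(s,y)=-\big((1+\delta)c,\ (1-\delta)r\,\hat y\big),$$

where $\hat y=y/\|y\|$, or a fixed unit vector if $y=0$. Let $b_k=b(s_k)$, and let $\bar\xi_k$ be the batch mean of the vectors $\xi$. As long as $t_k:=\|y_k\|/b_k\le R$, the iterates satisfy

$$\begin{aligned}s_{k+1}&=s_k+\alpha_k\big((1+\delta)c-U'(s_k)-b'(s_k)\langle\bar\xi_k,y_k\rangle\big),\\ y_{k+1}&=\big((1-\alpha_k)\|y_k\|+\alpha_k(1-\delta)r\big)\hat y_k-\alpha_kb_k\bar\xi_k .\end{aligned}\tag{10}$$

*The cutoff is never reached.* If $t_k\le R$, then $|s_{k+1}-s_k|\le\alpha_kc(2+R)$. For small $c$ and $r\le1$, it follows that

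$$b_{k+1}\ge b_k\big(1-\tfrac12\min\{\alpha_k,1\}\big),\qquad \|y_{k+1}\|\le b_k\big(|1-\alpha_k|t_k+2\alpha_k\big).$$

Thus $t_{k+1}\le\max\{t_k,4\}$ when $\alpha_k\le1$, and $t_{k+1}\le2\alpha_0(t_k+2)$ at the finitely many other steps. Since $t_1\le1$, these recursions give a bound depending only on $\alpha_0$ and $q$. Choosing $R$ above this bound makes (10) valid for all $k$, on every sample path.

*The coordinate $s$ climbs.* By (10), $s_k\ge\delta c\tau_k+N_k$, where $N_k$ is a martingale with $N_1=0$ and increments bounded by $\alpha_kcR$. Hence $\mathbb EN_k^2\le c^2R^2\alpha_0\tau_k$, and $c\,\mathbb E|N_k|\le cR\sqrt{\alpha_0/\delta}\,Z_k$. As $U(s)\ge1+cs$, we have $b_k\ge\sqrt{2Z_k}\,(1-c|N_k|/Z_k)$.

Also, $U'(s)\ge c(1-c\max\{-s,0\})$, and $\max\{-s_k,0\}\le N_k^2/(4\delta c\tau_k)$ for $k\ge2$. Taking expectations, we find, uniformly in $k$,

$$\mathbb Eb_k\ge(1-O(c))\sqrt{2Z_k},\qquad \mathbb EU'(s_k)\ge(1-O(c^2))\,c.\tag{11}$$

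*The well stays excited.* Condition on the past. Write $y_{k+1}=w-\alpha_kb_k\bar\xi_k$, $X=\|y_{k+1}\|^2$ and $\zeta^2=\alpha_k^2b_k^2/S$. We have

$$\mathbb E\|\bar\xi_k\|^2=\frac1S,\qquad \operatorname{Var}\langle w,\bar\xi_k\rangle=\frac{\|w\|^2}{nS},\qquad \operatorname{Var}\|\bar\xi_k\|^2\le\frac2{nS^2},$$

and $\langle w,\bar\xi_k\rangle$ and $\|\bar\xi_k\|^2$ are uncorrelated by symmetry. Hence $\mathbb EX=\|w\|^2+\zeta^2$ and $\operatorname{Var}X\le4\zeta^2\,\mathbb EX/n$. It follows that

$$\operatorname{Var}\sqrt X\le\mathbb E\big(\sqrt X-\sqrt{\mathbb EX}\big)^2\le\frac{\operatorname{Var}X}{\mathbb EX}\le\frac{4\zeta^2}n,$$

so $\mathbb E\sqrt X\ge(\|w\|^2+(1-4/n)\zeta^2)^{1/2}$.

This lower bound is a convex function of $(\|y_k\|,b_k)$. Put $r_k=\mathbb E\|y_k\|$. Jensen's inequality and (11) give, for small $c$,

$$r_{k+1}^2\ge\big((1-\alpha_k)r_k+\alpha_k(1-\delta)r\big)^2+2(1-\eta)\alpha_k^2Z_k/S .$$

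If $\alpha_k>1$, the last term alone exceeds $r^2$ for small $r$. If $\alpha_k\le1$ and $r_k\ge r$, then (9) gives $r_{k+1}^2\ge(1-\delta\alpha_k)^2r^2+2\delta\alpha_kr^2\ge r^2$. Thus $r_k\ge r$ for all $k$. Since $\|\nabla f\|^2=U'(s)^2+\|y\|^2$, the claim follows from (11). ∎

**Proof of the lower bounds in Theorem 2.** The first case is (8). For the others, it suffices to use the problems of Proposition 2 and let $\eta\to0$. Indeed, build such a problem for the initial step $\alpha_0/(1+\eta)$, and divide its functions and errors by $1+\eta$. The result satisfies Assumption 1 and has the same iterates for the initial step $\alpha_0$. This changes the constants below only by factors that tend to one.

Let $q=1/2$ and $M=2\beta>1$. Since $\tau_k\ge2\alpha_0(\sqrt k-1)$, we have $\alpha_kZ_k/S\ge M\delta c^2$ for small $c$. Hence (9) holds with

$$\delta=\frac{M-1}{M+1},\qquad c^2=\frac{M+1}{4M}\,\epsilon^2,\qquad r^2=(1-\eta)Mc^2 .$$

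These values give $\|e\|^2\le4Mc^2/(M+1)=\epsilon^2$ and, for all $k$,

$$\mathbb E\|\nabla f(\theta^k)\|^2\ge(1-\eta)(M+1)c^2=(1-\eta)\frac{(2\beta+1)^2}{8\beta}\,\epsilon^2 .$$

Let $q<1/2$, and take $\delta=1$ and $c=\epsilon/2$. Then $\alpha_kZ_k$ is at least a constant multiple of $k^{-q}+c^2k^{1-2q}$. The first term is at least $c^{2q/(1-q)}$ for $k\le c^{-2/(1-q)}$, and the second is at least this for larger $k$. So (9) holds with $r^2$ of order $\epsilon^{2q/(1-q)}$. ∎

### 3.2 Amplification for a Nonconvex Objective

With negative curvature, the noise can itself create the slopes that the error climbs. We prescribe the sample losses along all typical trajectories and extend them with the following lemma. Its proof is included for completeness; compare [5, 9, 13].

**Lemma 2.** *Consider finitely many triples $(\theta,G,F)$ with $F\ge\frac12\|G\|^2$. Suppose that every ordered pair of them satisfies*

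$$F'-F-\langle G,\theta'-\theta\rangle+\frac\rho2\|\theta'-\theta\|^2\ge\frac{\|G'-G+\rho(\theta'-\theta)\|^2}{2(1+\rho)}.\tag{12}$$

*Then there is a nonnegative $1$-smooth function $\tilde f$, with $\tilde f+\frac\rho2\|\cdot\|^2$ convex, that has value $F$ and gradient $G$ at each $\theta$.*

*Proof.* To each triple associate the quadratic

$$w\mapsto F+\langle G,w-\theta\rangle+\tfrac12\|w-\theta\|^2+\tfrac\rho2\|w\|^2,$$

and let $H$ be the convex envelope of their minimum. The conjugate of $H$ is a maximum of $(1+\rho)^{-1}$-strongly convex functions, so $H$ is $(1+\rho)$-smooth. Each quadratic is at least $\frac\rho2\|w\|^2$, and hence so is $H$.

Inequality (12) says that the tangent plane of each quadratic at its own $\theta$ lies below all the others. So $H$ lies between this plane and this quadratic, and shares their value and gradient at $\theta$. Take $\tilde f=H-\frac\rho2\|\cdot\|^2$, whose curvature lies in $[-\rho,1]$. ∎

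Conversely, the values and gradients of any $1$-smooth function that becomes convex after adding $\frac\rho2\|\cdot\|^2$ satisfy (12) [13].

For the rest of this section, let $\rho>0$, $\alpha_k=\alpha_0/\sqrt k$, and $1<M\le2\beta$ with $\mu=\mu(M)\ge0$. Fix $K$ with $\alpha_K\le1$, and put

$$\delta=\frac{M-\mu}{M+\mu},\qquad \Delta=\frac1M-\frac1{2\beta},\qquad c_K=\frac{1+K^{-1/4}}{1-\alpha_K/2}.$$

**Proposition 3.** *There is $D_0=D_0(\alpha_0,S,\rho,K)$ such that, for every $D\ge D_0$ and all sufficiently small $\sigma>0$,*

$$\epsilon^2\ge\frac{2c_K\mu^2\sigma^2}{(1+\rho)(M-\mu)}\quad\Longrightarrow\quad\mathcal E(\epsilon)\ge\sigma^2\inf_{t\ge1}\Big(\frac\Delta4+\frac{D^2}{\sqrt t}+Q_t\Big).\tag{13}$$

*Here the numbers $Q_t\ge0$ do not depend on $D$ or $\sigma$, and*

$$\lim_{t\to\infty}Q_t=\frac{\mu(M+\mu)^2}{2M(1+\rho)(M-\mu)}.$$

*The admissible range of $\sigma$ depends on $M$ only through a positive lower bound for $\delta$.*

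*Proof.* Fix a horizon $T$ and a large $m$. Write $\theta=(s,u,y)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$, with $\theta^1=0$. Put $\omega=M\rho/(1+\rho)$, so that $1-\omega=\mu/(1+\rho)$. Let $n_i$ be the unit vector with entries $\sqrt\omega$ at $u_i$ and $\sqrt{1-\omega}$ at $y_i$. At step $k$, sample $i$ will contribute the noise $-b_kn_i$. We set $b_k=0$ for $k<K$, and for $k\ge K$,

$$b_k^2=\frac{S\sigma^2(1+k^{-1/4})}{\alpha_k},\qquad \kappa_k=\frac{\alpha_kb_k}S,\qquad p_k=\frac{\sqrt\omega\,\kappa_k}M .$$

Note that $p_k$ is decreasing and $S\kappa_k^2=\sigma^2\alpha_k(1+k^{-1/4})$.

*The coordinate $s$.* Let $v_k=\sigma(\sqrt\Delta/2+Dk^{-1/4})$, $s_1=0$ and $s_{k+1}=s_k+\alpha_kv_k$. Define $U$ by $U(0)=1$ and $U'(s_k)=-v_k$, with $U'$ affine between these points and constant for $s<0$.

We have $0\le v_k-v_{k+1}\le v_k/(4k)$ and $\alpha_0^2=S\beta>1/2$. So $U$ is convex and $\frac12$-smooth. Since $b_{k+1}-b_k=O(\sigma k^{-3/4})$, we can choose $D_0$ so that

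$$|b_{k+1}-b_k|\le\tfrac12\sqrt\rho\,(s_{k+1}-s_k)\qquad\text{for all }k\ge1.\tag{14}$$

*The coordinates $u$ and $y$.* List $p_K,p_{K+1},\dots$, repeating each term $S$ times. Let $P$ be the set of nonnegative vectors in $\mathbb R^m$ in which, for every $j$, any $j$ entries sum to at most the sum of the first $j$ terms of this list. This set is closed and convex. Define

$$\Phi(u)=\tfrac12\|u\|^2-\tfrac{1+\rho}2\operatorname{dist}(u,P)^2,\qquad \Psi(\theta)=U(s)+\Phi(u)+\tfrac12\|y\|^2 .$$

The function $\Phi(u)+\frac\rho2\|u\|^2$ equals $(1+\rho)\max_{w\in P}(\langle u,w\rangle-\frac12\|w\|^2)$. It is convex with gradient $(1+\rho)\operatorname{proj}_P(u)$, so $\Phi$ satisfies (12).

Let $e^0(\theta)=-\big(0,(1+\delta)\nabla\Phi(u),(1-\delta)y\big)$. Call $\theta^t$, for $t\le T$, a *state at time $t$* if it is generated by

$$\theta^{k+1}=\theta^k-\alpha_k\big(\nabla\Psi(\theta^k)+e^0(\theta^k)\big)+\kappa_k\sum_{i\in B_k}n_i\tag{15}$$

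from batches in which no index is ever repeated. Here $\kappa_k=0$ for $k<K$. The first coordinate of such a state is $s_t$.

*Description of the states.* We claim that an index $i$ drawn at step $k$, with $K\le k<t$, has

$$\partial_i\Phi(u)=\mu p_k\,\Pi_{k,t},\qquad u_i=p_k+\frac{p_k}\rho(1-\mu\Pi_{k,t}),\qquad y_i=\sqrt{1-\omega}\,\kappa_k\prod_{k<j<t}(1-\delta\alpha_j),\tag{16}$$

where $\Pi_{k,t}=\prod_{k<j<t}(1-\delta\rho\alpha_j)$. We also claim that all other entries of $u$, $y$ and $\nabla\Phi(u)$ vanish.

Suppose $u$ has the stated form. Let $w^*\in P$ have entry $p_k$ at the indices drawn at step $k$, for $K\le k<t$, and zero elsewhere. The vector $u-w^*$ is nonnegative and supported on these indices. It is nonincreasing in the order of drawing, because $p_k$ decreases and $\Pi_{k,t}$ increases with $k$. Summation by parts gives $\langle u-w^*,w-w^*\rangle\le0$ for all $w\in P$. Hence $\operatorname{proj}_P(u)=w^*$, and $\nabla\Phi(u)=(1+\rho)w^*-\rho u$ is as claimed.

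The step (15) then adds $\alpha_t\delta\nabla\Phi(u)$ to $u$ and multiplies $y$ by $1-\delta\alpha_t$. At the new indices it sets $y_i=\sqrt{1-\omega}\,\kappa_t$ and $u_i=Mp_t=p_t+p_t(1-\mu)/\rho$. This proves (16) by induction.

*Gradient and error at the states.* For $0<\ell\le1$, let $I_t(\ell)=0$ for $t\le K$, and for $t\ge K$ let

$$I_{t+1}(\ell)=(1-\ell\alpha_t)^2I_t(\ell)+\alpha_t(1+t^{-1/4}).$$

This is a convex combination of $I_t(\ell)$ and $(1+t^{-1/4})/(\ell(2-\ell\alpha_t))$, and the weights $\ell\alpha_t(2-\ell\alpha_t)$ of the latter have an infinite sum. Therefore $I_t(\ell)\le c_K/(2\ell)$ and $I_t(\ell)\to1/(2\ell)$.

Put $Y=\mu/(2\delta M(1+\rho))$. By (16),

$$\frac{\|\nabla\Phi(u)\|^2}{\sigma^2}=\frac{\mu^2\omega}{M^2}I_t(\delta\rho)\to\mu Y,\qquad \frac{\|y\|^2}{\sigma^2}=(1-\omega)I_t(\delta)\to MY,\tag{17}$$

and both quantities are always at most $c_K$ times their limits. Let $Q_t$ be their sum. It tends to $(M+\mu)Y$, which is the stated limit. At every state,

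$$\|\nabla\Psi\|^2=v_t^2+\sigma^2Q_t\ge\sigma^2\Big(\frac\Delta4+\frac{D^2}{\sqrt t}+Q_t\Big),$$

$$\|e^0\|^2\le c_K\sigma^2Y\big((1+\delta)^2\mu+(1-\delta)^2M\big)=\frac{2c_K\mu^2\sigma^2}{(1+\rho)(M-\mu)}\le\epsilon^2 .$$

We take $e$ to be the projection of $e^0$ onto the ball of radius $\epsilon$. It agrees with $e^0$ at all states.

*The sample losses.* For each $i$, we apply Lemma 2 to the triples

$$\big(\theta,\ \nabla\Psi(\theta)-b_tn_i,\ \Psi(\theta)\big),$$

where $\theta$ ranges over the states, at all times $t\le T$, that are generated without drawing $i$.

We first check (12), which splits into contributions from $s$, from $(u,y)$ and from the noise. The contribution from $(u,y)$ holds because $\Phi(u)+\frac12\|y\|^2$ satisfies (12). For $s$, put $h=s_{t'}-s_t$ and $g=U'(s_{t'})-U'(s_t)$. As $U$ is convex and $\frac12$-smooth, $U(s_{t'})-U(s_t)-U'(s_t)h\ge g^2$. By Cauchy–Schwarz,

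$$\frac{(g+\rho h)^2}{2(1+\rho)}\le g^2+\frac{\rho^2h^2}{1+2\rho}.$$

So the contribution from $s$ holds with slack at least $\rho h^2/(2(1+2\rho))\ge\rho h^2/6$. The vector $n_i$ is orthogonal to both states and to $\nabla\Psi$ at both states. The noise therefore adds at most $(b_{t'}-b_t)^2/2$ to the right-hand side. By (14), this is at most $\rho h^2/8$, which proves (12).

It remains to check $F\ge\frac12\|G\|^2$. By (16), an index $j$ drawn at step $k\ge K$ contributes

$$\frac{(1+\rho)p_k^2-(\partial_j\Phi)^2}{2\rho}=\frac{\kappa_k^2}{2M}-\frac{(\partial_j\Phi)^2}{2\rho}$$

to $\Phi(u)$. Consequently,

$$F-\tfrac12\|G\|^2=U(s_t)+\Big[\sum_{K\le k<t}\frac{S\kappa_k^2}{2M}-\frac{b_t^2}2\Big]-\frac{v_t^2}2-\frac{1+\rho}{2\rho}\|\nabla\Phi(u)\|^2 .$$

The last two terms are $O(\sigma^2)$ uniformly in $t$, by (17). Comparing sums with integrals gives

$$\sum_{K\le k<t}\frac{S\kappa_k^2}{2M}\ge\frac{\alpha_0\sigma^2}M\big(\sqrt t+2t^{1/4}-3\sqrt K\big),\qquad \frac{b_t^2}2\le\frac{\alpha_0\sigma^2}{2\beta}\big(\sqrt t+t^{1/4}\big),$$

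$$U(s_t)\ge1-\sum_{k<t}\alpha_kv_k^2\ge1-\alpha_0\sigma^2\big(\Delta\sqrt t+2D^2(1+\log t)\big).$$

The terms in $\sqrt t$ cancel. The remaining coefficient of $t^{1/4}$ is at least $\alpha_0\sigma^2/(2\beta)$, and this term dominates the logarithm. Hence $F-\frac12\|G\|^2\ge1-C\sigma^2$, where $C$ depends only on $\alpha_0,S,\rho,K,D$ and a lower bound for $\delta$. For $\sigma^2\le1/C$, Lemma 2 gives functions $f_i$ with $f_i(0)=1$ that satisfy Assumption 1.

*The run of ISGD.* With probability at least $1-(ST)^2/m$, no index is repeated in the first $T$ batches. On this event, ISGD with error $e$ coincides with (15).

At a state, all but at most $ST$ indices satisfy $\nabla f_i=\nabla\Psi-b_tn_i$, and the $n_i$ are orthonormal. The other indices satisfy $\|\nabla f_i(\theta)\|\le v_1+\|\theta\|$, a bound independent of $m$. So $\nabla f=\nabla\Psi+O(m^{-1/2})$, uniformly over the states. Letting $m\to\infty$ and then $T\to\infty$ proves (13). ∎

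**Proof of the lower bounds in Theorem 1.** For $\beta\le1/2$ use (8), and for $\rho=0$ use Theorem 2. Now let $\beta>1/2$ and $\rho>0$.

*Case 1.* Take $M=2\beta$, fix $K$, and define $\sigma$ by equality on the left of (13). Then $\epsilon^2/\sigma^2$ is a constant, and

$$\lim_{t\to\infty}\sigma^2Q_t=\Gamma(M)\,\epsilon^2/c_K .$$

Since $c_K>1$, there is $t_1$, independent of $D$ and $\sigma$, with $\sigma^2Q_t\ge\Gamma(M)\epsilon^2/c_K^2$ for $t\ge t_1$. Choose $D\ge D_0$ with $D^2/\sqrt{t_1}\ge\Gamma(M)\epsilon^2/\sigma^2$. Proposition 3 gives $\mathcal E(\epsilon)\ge\Gamma(M)\epsilon^2/c_K^2$ for all small $\epsilon$. Finally, $c_K\to1$ as $K\to\infty$.

*Case 2.* Take $M=2\beta-\eta$ with $0<\eta\le1/2$. Then

$$\mu=\rho\eta,\qquad M-\mu\ge1,\qquad \delta\ge\tfrac12,\qquad \Delta\ge\frac\eta{4\beta^2}.$$

We can therefore fix $K$, $D$ and $\sigma$ independently of $\eta$. For small $\epsilon$, the choice $\eta=\epsilon/(\sigma\sqrt{2c_K})$ satisfies the condition in (13). It gives $\mathcal E(\epsilon)\ge\sigma^2\eta/(16\beta^2)=\Omega(\epsilon)$.

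*Case 3.* Take $M=1+1/\rho<2\beta$. Then $\mu=0$ and $\Delta>0$, so (13) gives $\mathcal E(0)\ge\sigma^2\Delta/4>0$. ∎

## 4 Conclusions and future work

In this work, we determined the worst-case error floor of ISGD with step sizes $\alpha_0/\sqrt k$, for small errors and sample losses that are smooth and bounded below. The floor is asymptotic to $\epsilon^2$ exactly when $S\ge2\alpha_0^2L^2$. Without convexity, it is $O(\epsilon^2)$ exactly when $S>\alpha_0^2L^2$. This settles how far the inexactness guarantee of [10] extends to the decreasing schedule used in its experiments.

Since our convex examples are fixed finite problems, the first threshold is sharp for a fixed training set. The larger factors for $\rho>0$ are attained by training sets that grow with the horizon. Their values for a fixed training set remain open, as does the floor under random reshuffling over many epochs.
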